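# Linear Lasso Programs without Computable Infinite Executions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every nonterminating linear lasso program, with rational coefficients and real-valued states, has an infinite execution that some algorithm can print. The answer is no. We construct a program with twelve bounded variables and one initial state that has an infinite execution, even one with rational states, but no computable one. The oracles that compute an infinite execution of this program are exactly those of PA degree, and these oracles suffice for every nonterminating linear lasso program. In contrast, every nonterminating linear lasso program has an infinite execution in which each single state is computable.

## 1 Introduction

A proof of nontermination is most useful when it comes with an execution that one can inspect. For linear lasso programs, Leike and Heizmann [7] proposed *geometric nontermination arguments*, which describe an infinite execution by three vectors and a number. They showed that a program without a stem has such an argument whenever it has a bounded infinite execution, and they gave a nonterminating program that has none. Richer descriptions followed: sums of geometric series [8], and then exponential polynomials. The latter are complete for programs without a stem [5], even with algebraic coefficients [14]. For programs with a stem, already the deterministic case is tied to open problems in number theory [1].

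The most general effective description of an execution is an algorithm that prints it. Hardness results for termination, such as undecidability over the integers [15], do not by themselves say whether this description exists, since simulating a deterministic machine yields a computable execution. In discrete systems, computable solutions are excluded by guessing bits, storing them, and checking them later. This is how Hanf and Myers obtained tile sets without computable tilings [3]. Over the reals, convexity stands in the way: every mixture of executions is an execution, and all that a program remembers of the mixture is one point in $\mathbb R^n$. Indeed, every nonempty effectively closed convex subset of $\mathbb R^n$ has a computable point [6]. This fails in infinite dimension [11], but there the constraints are supplied by a Turing machine, whereas we have a single polyhedron relating consecutive states.

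In this paper we construct a nonterminating linear lasso program without a computable infinite execution (Theorem 11 and Corollary 12). Hence no kind of nontermination argument from which an execution can be computed is complete for linear lasso programs. The main idea is to guess the *order* in which bits will be checked, and to store only two moments of this guess. We then show that no nonterminating linear lasso program needs a stronger oracle than ours (Corollary 15). Our program forces its bits only up to a small error, and we prove that for bounded programs this error is unavoidable (Theorem 16). We are not aware of earlier work on this question.

## 2 Preliminaries

We use the programs of [7], with rational coefficients. The norm $|\cdot|$ is the maximum norm.

**Definition 1 (Linear lasso program).** A *linear lasso program* $P=(\mathrm{STEM},\mathrm{LOOP})$ is a pair of relations on $\mathbb R^n$, each given by a system $Ax+A'x'\le b$ with rational coefficients. We call $P$ *compact* iff both relations are bounded sets. A finite or infinite sequence $x_0,x_1,\dots$ is an *execution* iff $(x_0,x_1)\in\mathrm{STEM}$ and all later pairs $(x_t,x_{t+1})$ are in $\mathrm{LOOP}$. The program is *nonterminating* iff it has an infinite execution.

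The executions of a given finite length form a rational polyhedron, so we can examine them by linear programming.

**Definition 2 (Computable execution).** An oracle *computes* an infinite execution $(x_t)_{t\ge0}$ iff some algorithm with this oracle, given $t$ and $m$, returns a rational vector within $2^{-m}$ of $x_t$. The execution is *computable* iff no oracle is needed. Computability of a single vector is defined in the same way.

A *separator* of disjoint sets $K_0,K_1$ is a set that contains $K_1$ and is disjoint from $K_0$. An oracle has *PA degree* iff it computes an infinite path through every infinite decidable binary tree. We use the following classical results [2, 4].

**Fact 3.**

1. There are disjoint recursively enumerable sets $K_0,K_1\subseteq\{1,2,\dots\}$ such that every oracle that computes a separator has PA degree. One can take for $K_v$ the set of all $k$ such that the $k$-th Turing machine returns $v$ on input $k$.
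2. The oracles of PA degree are noncomputable and form a set of measure zero. Some of them are strictly weaker than the halting problem.

## 3 Simulating Control Flow

Replacing a disjunction of transitions by its convex hull adds spurious transitions. Under the following conditions, one additional variable keeps these out of all infinite executions.

**Lemma 4 (Disjunction).** *Let $D_1,\dots,D_m\subseteq\mathbb R^n\times\mathbb R^n$ be nonempty rational polytopes and let $s\in\mathbb Q^n$. Let $V$ be a rational quadratic form on $\mathbb R^n$, possibly indefinite, and let $\gamma\in(0,1)$ be rational. Suppose that $\Psi(x,x'):=V(x)-\gamma V(x')$ satisfies*

- (flat) $\Psi(a-b)=0$ *for all $a,b\in D_i$ and all $i$,*
- (gap) $\Psi(a-b)>0$ *for all $a\in D_i$ and $b\in D_j$ with $i\ne j$.*

*Then there is a compact linear lasso program with $n+1$ variables, whose stem is a single pair of states, and whose infinite executions are exactly the sequences $(x_t,V(x_t))_{t\ge0}$ with $x_0=x_1=s$ and $(x_t,x_{t+1})\in D_1\cup\dots\cup D_m$ for all $t\ge1$.*

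*Proof.* For weights $\theta_i\ge0$ with sum $1$, every quadratic form satisfies
$$\sum_i\theta_i\Psi(a_i)-\Psi\Big(\sum_i\theta_ia_i\Big)=\sum_{i<j}\theta_i\theta_j\Psi(a_i-a_j).\tag{1}$$
By (1) and (flat), the graph of $\Psi$ over $D_i$ is the convex hull of its points over the vertices of $D_i$. Let $R$ be an integer that bounds $|V|$ on all states occurring in the $D_i$. Then
$$\hat D_i:=\{(x,g,x',g')\mid (x,x')\in D_i,\ \ g-\gamma g'=\Psi(x,x'),\ \ |g|,|g'|\le R\}$$
is a nonempty rational polytope. Let LOOP be the convex hull of the $\hat D_i$, and let STEM require $x=x'=s$ and $g=g'=V(s)$. Every sequence in the statement is an infinite execution of this program.

Conversely, let $(x_t,g_t)_{t\ge0}$ be an infinite execution and put $E_t:=g_t-V(x_t)$. For $t\ge1$, write the $t$-th transition as a convex combination of one point from each $\hat D_i$, with weights $\theta_i$ and projections $a_i\in D_i$. By (1) and (gap),
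$$E_t-\gamma E_{t+1}=\sum_{i<j}\theta_i\theta_j\Psi(a_i-a_j)\ge0 .\tag{2}$$
Thus $E_{t+1}\le E_t/\gamma$, and $E_1=0$. A negative $E_t$ would make this sequence diverge, but it is bounded. Hence all $E_t$ are zero. By (2) and (gap), only one weight is nonzero in each step, so $(x_t,x_{t+1})$ lies in some $D_i$. ∎

**Example 5.** Let $D_1$ be $x'=2x$ on $[0,\frac25]$ and let $D_2$ be $x'=2-2x$ on $[\frac35,1]$. Take $V(x)=x^2$ and $\gamma=\frac14$. Then (flat) holds, and for transitions starting at $a\le\frac25$ and $b\ge\frac35$ the value in (gap) is $(1-2a)(2b-1)>0$. For $s=\frac25$ we obtain a program whose only infinite execution alternates between $x=\frac25$ and $x=\frac45$. The plain convex hull of $D_1$ and $D_2$ would also allow a step to the fixed point $0$.

**Definition 6 (Schedule).** An *instruction* on $d$ registers is a nonempty rational polytope in $[0,1]^d\times[0,1]^d$. A *schedule* is a computable sequence $J_1,J_2,\dots$ over a finite set of instructions. A *run* of the schedule is a sequence $(z_i)_{i\ge0}$ with $z_0=0$ and $(z_{i-1},z_i)\in J_i$ for all $i\ge1$.

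**Lemma 7 (Simulation).** *For every schedule on $d$ registers there are a compact linear lasso program and a computable sequence of times $\tau_0<\tau_1<\cdots$ with the following properties.*

1. *The variables are the $d$ registers and six others, and the stem is a single pair of states.*
2. *In every infinite execution, the register values at the times $\tau_i$ form a run.*
3. *Every run arises in this way, and every rational run arises from a rational execution.*

*Proof.* By Minsky's theorem [9], a deterministic machine with two counters $c_1,c_2$ can output the schedule. Each of its locations $1,\dots,L$ increments a counter, decrements a counter, tests a counter for zero, or outputs an instruction. A test has two outgoing edges and every other location has one. The machine starts at time $1$ in location $1$ with both counters zero, runs forever, and never decrements a zero counter. Let $\tau_0:=1$ and let $\tau_i$ be the time directly after the $i$-th output.

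Besides the registers $z$, we use a variable $q$ for the location, variables $r_j$ for $2^{-c_j}$, and auxiliary variables $p_j$, where $j=1,2$. Put
$$V:=5q^2+p_1r_1+p_2r_2,\qquad\gamma:=\frac1{20L^2}.$$
For each edge, leading from $\ell$ to $\ell'$, we define a polytope by the following constraints.

- We require $q=\ell$, $q'=\ell'$ and $r_j,p_j,r_j',p_j'\in[0,1]$.
- If $\ell$ outputs $J$, then $(z,z')\in J$. Otherwise $z'=z\in[0,1]^d$.
- If the edge is the zero edge of a test of $c_j$, then $r_j=r_j'=p_j=1$.
- For each $j$ to which the previous item does not apply, $r_j'=\kappa_jr_j$ and $p_j=\gamma\kappa_jp_j'$. Here $\kappa_j$ is $\frac12$ if the edge increments $c_j$, is $2$ if it decrements $c_j$, and is $1$ otherwise.
- If the edge is the nonzero edge of a test of $c_j$, then also $r_j\le\frac12$.

Write $\Delta$ for the difference of a coordinate between two transitions $a$ and $b$. Then
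$$\Psi(a-b)=5(\Delta q)^2-5\gamma(\Delta q')^2+e_1+e_2,\qquad e_j:=\Delta p_j\,\Delta r_j-\gamma\,\Delta p_j'\,\Delta r_j' .$$
We always have $5\gamma(\Delta q')^2\le\frac14$ and $|e_j|\le2$. Moreover, $e_j=0$ if $a$ and $b$ satisfy the same equations for counter $j$. This proves (flat).

If $a$ and $b$ leave different locations, then $\Psi(a-b)\ge5-\frac14-4>0$. The remaining case of (gap) is that $a$ belongs to the zero edge and $b$ to the nonzero edge of one test of $c_j$. Then $\Delta r_j=\Delta r_j'\ge\frac12$. The expression $p_j-\gamma p_j'$ is at least $1-\gamma$ at $a$ and is zero at $b$. Hence $e_j\ge\frac{1-\gamma}2>\frac14$. The other counter contributes zero, so (gap) holds.

Next we choose values for $p_j$ along the machine's computation. Given $t$, let $T\ge t$ be the first time at which the machine takes the zero edge of a test of $c_j$. Let $p_{j,t}$ be the product of the factors $\gamma\kappa_j$ of the edges taken at times $t,\dots,T-1$. If there is no such $T$, let $p_{j,t}:=0$. These numbers are rational, lie in $[0,1]$, and satisfy the constraints above.

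We apply Lemma 4 with the initial state $q=1$, $r_j=1$, $p_j=p_{j,1}$, $z=0$. By induction on time, every sequence of transitions from the polytopes that starts there follows the machine's edges and has $r_j=2^{-c_j}$. This gives (2). Conversely, a run together with the machine's computation and the values $p_{j,t}$ is such a sequence. This gives (3). ∎

The variables $p_j$ are modeled on the dual variables of linear programming. Quadratic quantities that punish a wrong step only later are also used, over the integers, by Zhao, Zhao and Gan [15].

## 4 Noncomputable Infinite Executions

Fix disjoint recursively enumerable sets $K_0,K_1\subseteq\{1,2,\dots\}$ and a number $\varepsilon>0$. Our program has to choose a bit for each $i$, and this bit has to be $v$ if $i$ is later enumerated into $K_v$. We store the choices as a point on a parabola, on which choices with a common prefix form a tiny cluster. Then a convex constraint can enforce a prefix. To make every check concern a prefix, the program also guesses the order of the enumeration. A parabola was used to protect a computation against convex combinations by Monniaux [10], in the setting of polyhedral invariants.

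An *event* is a pair $(i,v)$ with *index* $i\ge1$ and $v\in\{0,1\}$. It is *true* iff $i\in K_v$. Enumerating the two sets gives a computable sequence $h_0,h_1,\dots$ of lists of true events without repetitions, such that

- $h_k$ is a prefix of $h_{k+1}$,
- all indices in $h_k$ are at most $k$, and
- every true event occurs in some $h_k$.

For a list $\sigma$ of events, $\sigma|k$ denotes the sublist of events with index at most $k$.

**Definition 8 (Forecast).** A *forecast* of level $k$ is a list of $k$ events that begins with $h_k$ and contains each index $1,\dots,k$ exactly once. The set of these forecasts is denoted by $F_k$.

The set $F_k$ is finite, nonempty, and computable from $k$. If $\sigma\in F_{k+1}$, then $\sigma|k\in F_k$.

Choose a power of two $B_1\ge8$ with $128/B_1^2\le\varepsilon$, and put
$$B_{k+1}:=4B_k^{k+1},\qquad\delta_k:=64k^2/B_k^2 .$$
Then $B_k\ge8k$ and
$$2B_k^{2k}\delta_{k+1}=8(k+1)^2/B_k^2\le\delta_k.\tag{3}$$
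In particular, $2\delta_k\le2\delta_1\le\varepsilon$. For a list $\sigma=((i_1,v_1),\dots,(i_l,v_l))$ with indices at most $k$, define
$$\xi_k(\sigma):=\sum_{j=1}^l(2i_j-v_j)B_k^{-j},\qquad\pi_k(\sigma):=\big(\xi_k(\sigma),\ \xi_k(\sigma)^2\big).$$
We set $\pi_0:=(0,0)$.

The next lemma is a form of Chebyshev's inequality. If one distribution is concentrated very strongly on a cluster, then every distribution with the same two moments is concentrated on it.

**Lemma 9 (Two Moments).** *Let $k\ge1$, and let $\mu$ and $\nu$ be probability distributions on $F_k$ under which $\pi_k$ has the same mean. Let $h$ be a list of events with distinct indices at most $k$, and let $N$ be the set of forecasts in $F_k$ that do not begin with $h$. Then*
$$\mu(N)\le\delta_k+B_k^{2k}\,\nu(N).$$

*Proof.* Write $B:=B_k$ and $\xi:=\xi_k$, and let $l\le k$ be the length of $h$. Distinct events have distinct digits $2i-v\in\{1,\dots,2k\}$. The digits after position $j$ contribute a value between $0$ and
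$$2kB^{-j}/(B-1)\le4kB^{-j-1}\le B^{-j}/2 .$$
In particular, $\xi$ takes values in $[0,\frac12]$. Consider
$$f(\sigma):=4B^{2l}\big(\xi(\sigma)-\xi(h)\big)^2 .$$
We have $0\le f\le B^{2k}$. If $\sigma\notin N$, then $|\xi(\sigma)-\xi(h)|\le4kB^{-l-1}$, so $f(\sigma)\le\delta_k$. If $\sigma\in N$ first differs from $h$ at position $j\le l$, then $|\xi(\sigma)-\xi(h)|\ge B^{-j}/2$, so $f(\sigma)\ge1$. Since $f$ is an affine function of $\pi_k$,
$$\mu(N)\le\mathbb E_\mu f=\mathbb E_\nu f\le\delta_k+B^{2k}\nu(N).\qquad∎$$

We call a sequence $(\mu_k)_{k\ge1}$ of probability distributions on the sets $F_k$ a *chain* iff for all $k\ge1$,
$$\sum_{\sigma\in F_{k+1}}\mu_{k+1}(\sigma)\,\pi_k(\sigma|k)=\sum_{\sigma\in F_k}\mu_k(\sigma)\,\pi_k(\sigma).\tag{4}$$
Thus consecutive distributions are linked by only two real numbers.

**Lemma 10 (Chains).** *There is a chain that consists of point masses. For every chain and every true event $(i,v)$, the forecasts containing $(i,v)$ have probability at least $1-\varepsilon$ under $\mu_i$.*

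*Proof.* By König's lemma there are $\sigma_k\in F_k$ with $\sigma_{k+1}|k=\sigma_k$ for all $k$. Their point masses form a chain.

Now take any chain, and choose $m$ such that $h:=h_m$ contains $(i,v)$. Then $m\ge i$. For $1\le k\le m$, let $N_k$ be the set of forecasts in $F_k$ that do not begin with $h|k$. We show $\mu_k(N_k)\le2\delta_k$ by downward induction on $k$.

The set $N_m$ is empty. For $k<m$, let $\nu$ be the image of $\mu_{k+1}$ under $\sigma\mapsto\sigma|k$. If $\sigma$ begins with $h|(k+1)$, then $\sigma|k$ begins with $h|k$. Therefore $\nu(N_k)\le\mu_{k+1}(N_{k+1})\le2\delta_{k+1}$. By (4), Lemma 9 applies to $\mu_k$ and $\nu$, and with (3) it gives
$$\mu_k(N_k)\le\delta_k+2B_k^{2k}\delta_{k+1}\le2\delta_k .$$
Finally, every forecast in $F_i\setminus N_i$ contains $(i,v)$, and $2\delta_i\le\varepsilon$. ∎

**Theorem 11 (Separation).** *For all disjoint recursively enumerable sets $K_0,K_1\subseteq\{1,2,\dots\}$ and every $\varepsilon>0$, there are a compact linear lasso program and a computable sequence of times $t_1,t_2,\dots$ with the following properties.*

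1. *The program has twelve variables, and its stem is a single pair of states.*
2. *It has an infinite execution all of whose states are rational.*
3. *It has a variable $w$ with values in $[0,1]$ such that every infinite execution satisfies $|w_{t_k}-v|\le\varepsilon$ whenever $k\in K_v$.*

*Proof.* We give a schedule on six registers $z_1,z_2,a_1,a_2,w,\rho$. It uses the following instructions, where $j=1,2$.

```
guess:   ρ := any value in [0,1]
halve:   ρ := ρ/2
count:   w := w + ρ
sub_j:   z_j := z_j - ρ
add_j:   a_j := a_j + ρ
commit:  assume z = (0,0) and w = 1;  z := a;  a := (0,0);  w := 0
```

Registers that are not assigned keep their values. An instruction blocks if a result would leave $[0,1]$.

The schedule consists of rounds $k=1,2,\dots$. Round $k$ has one block for each $\sigma\in F_k$, followed by `commit`. The blocks of the forecasts containing $(k,1)$ come first.

The block of $\sigma$ starts with `guess` and `count`. The coordinates of $\pi_{k-1}(\sigma|(k-1))$ and $\pi_k(\sigma)$ lie in $[0,\frac12]$ and have finite binary expansions. For each position after the binary point in turn, up to the last nonzero digit, the block executes

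- `halve`,
- `sub_j` for each $j$ such that coordinate $j$ of $\pi_{k-1}(\sigma|(k-1))$ has digit $1$ there, and
- `add_j` for each $j$ such that coordinate $j$ of $\pi_k(\sigma)$ has digit $1$ there.

This schedule is computable.

Let $\mu_k(\sigma)$ be the value guessed in the block of $\sigma$. The block adds $\mu_k(\sigma)$ to $w$, subtracts $\mu_k(\sigma)\pi_{k-1}(\sigma|(k-1))$ from $z$, and adds $\mu_k(\sigma)\pi_k(\sigma)$ to $a$. So `commit` in round $k$ checks that $\mu_k$ is a probability distribution and that the subtracted total equals the value of $z$ at the start of the round. Then it sets $z$ to the mean of $\pi_k$ under $\mu_k$. Hence the guesses of every run form a chain.

Conversely, every chain yields a run. Within a round, the registers $z_j$, $a_j$ and $w$ move monotonically between values in $[0,1]$, so no instruction blocks. The chain of point masses from Lemma 10 yields a rational run.

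Lemma 7 now gives a program with properties (1) and (2). Let $t_k$ be the time $\tau_i$ that marks the end of the first group of blocks of round $k$, or the start of the round if this group is empty. Then $w_{t_k}$ is the probability under $\mu_k$ that the forecast contains $(k,1)$. Property (3) follows from Lemma 10. ∎

Let $P^*$ be the program of Theorem 11 for the sets of Fact 3 and $\varepsilon=\frac14$.

**Corollary 12.** *The program $P^*$ is nonterminating, and every oracle that computes one of its infinite executions has PA degree. In particular, $P^*$ has no computable infinite execution, and a randomized algorithm computes one with probability zero.*

*Proof.* Given $k$, approximate $w_{t_k}$ within $\frac18$ and accept iff the result exceeds $\frac12$. This computes a separator of $K_0$ and $K_1$, so Fact 3 applies. ∎

## 5 Geometrically Bounded Executions

In this section we show that oracles of PA degree suffice for all nonterminating linear lasso programs. A state may have an unbounded set of successors, so we first need a computable bound on some infinite execution. A geometric sequence always provides one.

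The proof splits the inequalities into those whose slack is automatically bounded and those that can be repaired. Wang and Tan [14] use such a split for real loops without a stem, and such a repair for integer loops with a fixed start. We need the version with a fixed real start.

**Lemma 13 (Geometric Bound).** *Every nonterminating linear lasso program has an infinite execution with $|x_t|\le c^{t+1}$ for some integer $c$ and all $t$.*

*Proof.* Call a formal power series in $\zeta$ *tame* iff its $t$-th coefficient is $O(\lambda^t)$ for some $\lambda$. The tame series form a ring. If $f$ is a nonzero polynomial and $fY$ is tame, then $Y$ is tame.

Let LOOP be $Ax+A'x'\le b$ and let $(x_t)$ be an infinite execution. Put $X:=\sum_{t\ge0}x_{t+2}\zeta^t$ and $M:=-(A'+\zeta A)$. The slacks of the loop inequalities are the coefficients of
$$s(X):=\frac b{1-\zeta}-Ax_1+MX .$$
Keeping $x_0$ and $x_1$, we have to find a tame $X^*$ such that $s(X^*)$ has nonnegative coefficients.

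Order the field $\mathbb R(\zeta)$ by the sign for small $\zeta>0$. A polynomial $f$ is positive iff its lowest term $\alpha\zeta^d$ has $\alpha>0$. In that case, expanding the product shows for all sufficiently large $\lambda$:

$(*)$ The $t$-th coefficient of $f/(1-\lambda\zeta)$ is zero for $t<d$ and at least $\frac\alpha2\lambda^{t-d}$ for $t\ge d$.

By Tucker's theorem [13] there are vectors $y,u$ over $\mathbb R(\zeta)$ with
$$My\ge0,\qquad u\ge0,\qquad u^TM=0,\qquad My+u>0 .$$
(This holds over every ordered field: apply Farkas' lemma to each row and add the solutions.) After clearing denominators, $y$ and $u$ are polynomial. Let $I:=\{i\mid u_i>0\}$. Since $u^TMy=0$, the entry $(My)_i$ is zero for $i\in I$. It is positive for $i\notin I$.

*The slacks in $I$ are tame.* The series $u^Ts(X)/(1-\lambda\zeta)$ is tame because $u^TM=0$. It is the sum over $i\in I$ of the products of $u_i/(1-\lambda\zeta)$ and $s(X)_i$. For large $\lambda$, both factors have nonnegative coefficients by $(*)$, and the first is nonzero. Hence $s(X)_i$ is tame for $i\in I$. So $M_IX$ is tame, where $M_I$ consists of the rows in $I$.

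*A tame series has the same slacks in $I$.* Let $m$ exceed the degrees of all entries of $My$. By the Smith normal form, there are matrices $U,W$, invertible over $\mathbb R[\zeta]$, such that $UM_IW$ is diagonal. Put $Y:=W^{-1}X$. The entries of $Y$ that belong to nonzero columns of $UM_IW$ are tame. Truncate all other entries modulo $\zeta^m$ to obtain $\tilde Y$. Then $\tilde X:=W\tilde Y$ is tame, $M_I\tilde X=M_IX$, and $\tilde X\equiv X\pmod{\zeta^m}$.

*The other rows can be repaired.* Let $X^*:=\tilde X+\kappa y/(1-\lambda\zeta)$. For $i\in I$ we have $s(X^*)_i=s(X)_i$. For $i\notin I$, the series $s(\tilde X)_i$ is tame and its first $m$ coefficients are nonnegative. Choose first $\lambda$ and then $\kappa$ sufficiently large. By $(*)$, adding $\kappa(My)_i/(1-\lambda\zeta)$ makes all coefficients nonnegative. ∎

Part (2) of the next theorem adapts the argument of Le Roux and Ziegler [6].

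**Theorem 14 (Upper Bound).** *Let $P$ be a nonterminating linear lasso program.*

1. *Every oracle of PA degree computes an infinite execution of $P$.*
2. *$P$ has an infinite execution in which each state is a computable vector.*

*Proof.* With $c$ from Lemma 13, the infinite executions with $|x_t|\le c^{t+1}$ form a nonempty convex set that is compact in the product topology. In this proof, all executions are required to obey this bound.

(1) Describe each coordinate of each state by successive bisections of its range. Interleave these descriptions computably into one bit sequence whose first $T$ bits concern only $x_0,\dots,x_T$. Keep a string of length $T$ iff some execution $x_0,\dots,x_{T+1}$ lies in the closed intervals that the string specifies. This defines an infinite binary tree, which is decidable by linear programming. Since STEM and LOOP are closed, every infinite path describes an infinite execution.

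(2) We fix the coordinates of the states one after another, keeping the set of remaining infinite executions nonempty. The possible values of the next coordinate form a compact interval. If it has positive length, we choose a rational value.

Otherwise the unique value is computable. To see this, take computable nested closed rational intervals that shrink to each of the finitely many values fixed so far. For each large $T$, compute the range of the next coordinate over all executions $x_0,\dots,x_T$ that respect the $T$-th of these intervals. These ranges are nested, and by compactness they shrink to the unique value.

By compactness again, some infinite execution agrees with all our choices. ∎

**Corollary 15 (Characterization).** *For an oracle, the following are equivalent.*

1. *It has PA degree.*
2. *It computes an infinite execution of every nonterminating linear lasso program.*
3. *It computes an infinite execution of $P^*$.*

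*Proof.* Theorem 14 shows that (1) implies (2). Corollary 12 shows that (2) implies (3) and that (3) implies (1). ∎

## 6 Exact Bits

The analogue of Theorem 11 for discrete systems needs no error term. For compact linear lasso programs, the following theorem rules out $\varepsilon=0$ whenever $K_0$ and $K_1$ have no decidable separator.

**Theorem 16 (Exact Bits).** *Let $P$ be a compact nonterminating linear lasso program, and let $w$ be a variable with values in $[0,1]$ in all finite executions. For $v\in\{0,1\}$, let $Z_v$ be the set of times $t$ such that $w_t=v$ in every infinite execution. Then $Z_0$ and $Z_1$ have a decidable separator.*

*Proof.* For $T\ge1$, let $C_T\subseteq\mathbb R^n$ be the polytope of last states of executions $x_0,\dots,x_T$, and compute a system of inequalities for it. We can also compute a rational $\eta_T>0$ with the following property: if some of these inequalities all have slack at most $\eta_T$ at one point of $C_T$, then they are all tight at some point of $C_T$. This takes one linear program for each set of inequalities.

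For $S\ge T$, consider the inequalities whose slack at $x_T$ is at most $\eta_T$ in every execution $x_0,\dots,x_S$. Let $\Phi(T,S)$ be the face of $C_T$ on which they are all tight. This face is nonempty and computable. It can only shrink as $S$ grows, so it changes at most $n$ times.

Let $j$ be the largest number of changes that occurs for infinitely many $T$. Choose $T_0$ such that no $T\ge T_0$ has more than $j$ changes. The following algorithm contains $j$ and $T_0$ as constants. On input $t$, it searches for $T\ge\max(t,T_0)$ and $S$ such that $j$ changes have occurred up to $S$. The search succeeds, and the face $\Phi:=\Phi(T,S)$ never changes again. The algorithm computes a rational execution $x_0,\dots,x_T$ with $x_T\in\Phi$, and accepts iff $w_t=1$ in this execution.

It remains to show that the computed execution has $w_t=v$ if $t\in Z_v$. Let $H\subseteq C_T$ be the set of states that infinite executions visit at time $T$. Consider an inequality that is tight on all of $H$. By compactness, its slack at time $T$ is at most $\eta_T$ in all sufficiently long executions. Hence it is tight on $\Phi$.

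Since $H$ is convex, there is a point $y\in H$ at which all other inequalities are strict. Therefore $y+\theta(y-x_T)\in C_T$ for some $\theta>0$. So $y$ is a convex combination, with positive weights, of $x_T$ and the last state of a second execution of the same length. The same combination of the two executions ends in $y$, and thus extends to an infinite execution. This execution has $w_t=v$. Since $v$ is an endpoint of $[0,1]$, both combined executions have $w_t=v$. ∎

## 7 Discussion

### 7.1 Recurrence Sets

A recurrence set contains a state in the range of STEM, and contains a LOOP-successor of each of its states. Every nonterminating program without a stem has a polyhedral recurrence set [5].

The program $P^*$ does not even have a semialgebraic one. Suppose it did. Being a recurrence set is a first-order condition on the coefficients of the defining formula, so by Tarski's theorem [12] we could take these coefficients to be algebraic. We could then compute algebraic successors inside the set one after another, contradicting Corollary 12.

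### 7.2 Fixed Points, Stems, and Nondeterminism

By the Fixed Point Lemma of [7], a loop with a bounded infinite execution has a constant one. A stem may exclude this execution, and even convergence to a fixed point does not help. Add a variable $\theta$ to $P^*$ that the stem sets to $1$, and replace the loop $Ax+A'x'\le b$ by
$$Ax+2A'x'\le\theta b,\qquad\theta'=\theta/2 .$$
This multiplies the state at each time $t\ge1$ by $2^{1-t}$. All infinite executions of the new program converge geometrically to the fixed point $0$, and none is computable.

Our example needs both the stem and nondeterminism. Without a stem, the exponential polynomials of [14, Theorem 4] provide a computable execution. If every state has at most one LOOP-successor, then LOOP is the graph of a rational affine map on a polyhedron. Iterating this map from the computable state $x_1$ of Theorem 14 gives a computable execution. We do not know the least number of variables for which Corollary 12 holds.

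### 7.3 Rationals vs. Reals

By Theorem 11, the program $P^*$ is also nonterminating over the rationals, so the negative answer holds there too. The upper bound of Theorem 14 uses compactness, and we claim it only for real-valued states.
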